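# A Universal Five-Thirds Law for the Accuracy-Robustness Tradeoff in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust classifiers tend to be less accurate on clean inputs than standard ones. We ask how much of this loss the data distribution can force. For two Gaussians with a common covariance, the accuracy gap between the optimal adversarial and Bayes classifiers is known to be quadratic in the budget $\epsilon$. For general distributions and norms, earlier estimates give only a linear bound. We show that the sharp worst-case exponent is $5/3$, in two settings. First, for every pair of smooth, rapidly decaying class densities and almost every class prior, the gap is $O(\epsilon^{5/3})$ under every attack norm, with no condition on the curvature of the Bayes boundary. Second, for $\ell_p$ attacks with $2\le p\le\infty$, the law is dimension-free. For any mixture of $k$ Gaussians, with arbitrary weights, means and covariances, the gap averaged over the prior is at most $C(r\sqrt{\log k})^{5/3}$. Here $r$ is the Euclidean size of the attack in units of the noise, and $C$ is an absolute constant. The same bounds hold for the excess adversarial risk of the Bayes classifier.

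## 1. Introduction

Small perturbations of the input can change the predictions of accurate models (Szegedy et al., 2014). Adversarial training (Madry et al., 2018; Zhang et al., 2019) reduces this sensitivity, but usually lowers natural accuracy.

One explanation is distributional. Tsipras et al. (2019) constructed data on which no classifier is both accurate and robust, and Dobriban et al. (2020) found such conflicts in Gaussian models. Another explanation is statistical. Schmidt et al. (2018) showed that robustness can require more samples, and Zhang et al. (2026) obtained minimax tradeoffs in nonparametric classification. To tell these causes apart, one needs to know how large the gap can be when the distribution is known and every classifier is allowed.

A geometric line of work studies that setting. Bungert et al. (2023) wrote the adversarial risk as the natural risk plus a nonlocal perimeter, and Bungert and Stinson (2024) found the limit of this perimeter. García Trillos and Murray (2022) related the motion of the optimal boundary under Euclidean attacks to its mean curvature.

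Closest to this work are Mousavi Hosseini et al. (2021) and Morris et al. (2026). The former proved that the worst-case $\ell_\infty$ gap is $\Theta(\epsilon^2)$ for two balanced Gaussian classes with a common covariance, where both optimal classifiers are linear. The latter proved that, for any norm, optimal adversarial classifiers lie within local Hausdorff distance $O(\sqrt\epsilon)$ of a nondegenerate Bayes classifier. They obtain $O(\epsilon)$ when the worst-case attack direction can be chosen Lipschitz along the Bayes boundary. Locally, these estimates give gaps of $O(\epsilon)$ and $O(\epsilon^2)$, with dimension-dependent constants. However, the Lipschitz condition already fails for a circle under $\ell_\infty$ attacks.

We prove the sharp bound $O(\epsilon^{5/3})$ without assuming any relation between the boundary and the norm (Theorem 4). We then prove a version that is free of the dimension and of any nondegeneracy assumption (Theorem 6), and that covers all Gaussian mixtures (Corollary 7). Neither proof computes the optimal classifier. Each constructs an attack that is nearly optimal against the Bayes classifier but changes the class densities very little.

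## 2. Preliminaries and Notation

The label $y\in\{-1,+1\}$ has prior $\pi_\pm\in(0,1)$, and the input $x\in\mathbb R^d$ has class densities $p_\pm$. We write
$$\rho=\frac{p_++p_-}{2},\qquad \eta=\frac{p_+}{p_++p_-},\qquad f=\pi_+p_+-\pi_-p_-,\qquad h=\log\frac{\pi_+p_+}{\pi_-p_-}.$$
The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor. The support function of a compact convex set $K$ is $\sigma_K(u)=\max_{v\in K}u\cdot v$.

The adversary chooses a perturbation in $\Delta=\{\delta:\|\delta\|\le\epsilon\}$, where $\|\cdot\|$ is a norm. We measure its strength by
$$r=\max_{\delta\in\Delta}|\delta|,$$
which is a constant multiple of $\epsilon$ when the norm is fixed.

A classifier is a Borel set $A$, on which the prediction is $+1$. Its adversarial risk is
$$R^{adv}(A)=\pi_+\int_{A^c+\Delta}p_++\pi_-\int_{A+\Delta}p_-,$$
and $R^{nat}$ is the same expression with $\Delta=\{0\}$. The Bayes classifier $A_0=\{h>0\}$ minimizes $R^{nat}$. Minimizers of $R^{adv}$ also exist (Frank and Niles-Weed, 2023, Theorem 1). Let $\mathcal E^{nat}$ and $\mathcal E^{adv}$ denote the two risks minus their minima, so that
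$$\mathcal E^{nat}(A)=\int_{A\triangle A_0}|f|.$$

We study the *gap* and the *reverse gap*,
$$G=\sup\{\mathcal E^{nat}(A):\mathcal E^{adv}(A)=0\},\qquad G'=\mathcal E^{adv}(A_0).$$
Their integrals over the prior are understood as outer integrals.

## 3. Warm-up: Two Gaussians with Different Variances

Two elementary examples show which exponent one can hope for. The proof is in Appendix A.

**Proposition 1.** *Let $p_+=\mathcal N(0,I)$ and $p_-=\mathcal N(0,2I)$. There is $c>0$ such that the following hold for all small $\epsilon$.*

1. *If $d=2$, $\pi_+=\frac12$ and the norm is $\ell_\infty$, then every classifier satisfies $\mathcal E^{nat}(A)+\mathcal E^{adv}(A)\ge c\epsilon^{5/3}$.*
2. *If $d=1$, there is an interval of priors of length at least $c\epsilon^{2/3}$ on which every classifier satisfies $\mathcal E^{nat}(A)+\mathcal E^{adv}(A)\ge c\epsilon$. In particular, $\int_0^1G\,d\pi_+\ge c^2\epsilon^{5/3}$.*

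In the first example the Bayes region is a disk. Cutting off a cap of depth $a$ costs about $a^{5/2}$ in accuracy and protects a mass of about $\epsilon a$ from attack. The two terms balance at $a=\epsilon^{2/3}$.

In general, the boundary may have infinitely many such caps, its curvature may degenerate, and the attack ball may have arbitrarily many edges. We show next that none of this worsens the exponent.

## 4. Analysis of the Tradeoff for General Distributions

### 4.1. Arbitrary Attack Norms

**Definition 2.** The densities $p_\pm$ are *smooth* if they are positive, decay faster than every inverse polynomial, and each derivative of $\log p_\pm$ of order at least one is bounded by a polynomial. The prior is *regular* if there are $c,m>0$ with
$$|h(x)|+|\nabla h(x)|\ge c(1+|x|)^{-m}\quad\text{for all }x.$$

Every finite Gaussian mixture is smooth. The next proposition, proved in Appendix B, shows that regularity excludes only a null set of priors.

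**Proposition 3.** *For smooth class densities, almost every prior is regular.*

Our first main result is proved in Appendix C.

**Theorem 4.** *Let the densities be smooth and the prior regular. There is a constant $C$, depending only on the distribution, such that for every norm, every budget and every classifier $A$,*
$$R^{adv}(A_0)-R^{adv}(A)+\mathcal E^{nat}(A)\le C\left(r\,\mathcal E^{nat}(A)^{2/5}+r^2\right).\tag{1}$$
*Consequently,*
$$G+G'\le Cr^{5/3}.\tag{2}$$

*Remark.* Inequality (1) constrains the whole accuracy-robustness frontier. Giving up an amount $N$ of natural accuracy buys at most $O(rN^{2/5}+r^2)$ of robust accuracy. By Proposition 1, neither exponent $2/5$ nor $5/3$ can be increased.

The constant is uniform over norms, which allows us to treat data with few informative directions in a large ambient space. The projection of a high-dimensional cube onto those directions can be a very complicated polytope. The following corollary is proved in Appendix D.

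**Corollary 5.** *Let the input be $(u,w)$, where $(u,y)$ satisfies the assumptions of Theorem 4 and $w$ is an independent standard Gaussian vector. Let $\Delta$ be a norm ball in the full space, with Euclidean radius $\bar r$, whose projection onto $u$ has radius $r$. Then*
$$G+G'\le C(r^{5/3}+\bar r^2),$$
*where $C$ depends only on the law of $(u,y)$.*

After whitening, a Gaussian mixture with a common covariance $\Sigma$ has this form. At a regular prior, its constant therefore depends only on the prior, the weights and the inner products $\mu_a^T\Sigma^{-1}\mu_b$ of the means.

### 4.2. Arbitrary Dimension

We now allow every direction to be informative and ask for an absolute constant. By the second part of Proposition 1, such a bound cannot hold at every prior, so we average over the prior.

A *zonoid* is a Hausdorff limit of finite sums of segments $\sum_i[-a_i,a_i]$. The $\ell_p$ balls with $2\le p\le\infty$ are zonoids (Bolker, 1969), and so are their linear images. Our second main result is proved in Appendix E.

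**Theorem 6.** *Suppose that in each class $x=x_0+\xi$, where $x_0$ has an arbitrary law and $\xi\sim\mathcal N(0,I)$ is independent of $x_0$. Let $L\ge1$ satisfy*
$$\mathbb E_{x\sim\rho}\sup_{|\delta|\le1/L}|\nabla^j\eta(x+\delta)|^2\le L^{2j},\qquad 1\le j\le11.\tag{3}$$
*If $\Delta$ is a zonoid, then for an absolute constant $C$,*
$$\int_0^1(G+G')\,d\pi_+\le C(Lr)^{5/3}.$$

Appendix F verifies (3) for Gaussian mixtures, with no assumption on the separation of the components.

**Corollary 7.** *Let $p_+$ and $p_-$ be Gaussian mixtures on $\mathbb R^d$ with $k$ components in total. The weights and means are arbitrary, and the covariances are arbitrary matrices $\Sigma_a\succeq\Sigma\succ0$. For an $\ell_p$ attack with $2\le p\le\infty$, put $r_\Sigma=\max_{\|\delta\|_p\le\epsilon}|\Sigma^{-1/2}\delta|$. Then for an absolute constant $C$,*
$$\int_0^1(G+G')\,d\pi_+\le C\left(r_\Sigma\sqrt{\log k}\right)^{5/3}.$$

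We make two observations about this bound.

- The exponent of $r_\Sigma$ is optimal for every $p$, already when $k=2$. This follows from the second part of Proposition 1, since all $\ell_p$ norms agree on the line.
- For $\Sigma=s^2I$ we have $r_\Sigma=\epsilon d^{1/2-1/p}/s$. The dimension enters only through this conversion, and for $\ell_2$ attacks it does not enter at all.

## 5. Conclusion

For smooth binary classification problems, the worst-case accuracy cost of optimal robustness has exponent $5/3$. This holds for every norm at almost every prior. On average over the prior, it holds uniformly in the dimension for the usual $\ell_p$ attacks. In these settings the distribution alone cannot account for an accuracy loss proportional to a small budget.

Several questions remain. We do not know whether the power of $\log k$ in Corollary 7 is optimal, or whether the corollary extends to $p<2$. Our results also concern known distributions, and do not determine how many samples are needed to reach these limits.

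# Appendices

## A. Proof of Proposition 1

**Part 1.** Here $h=\log2-|x|^2/4$. The prior is regular, and $A_0$ is a disk of some radius $R$. Let $p_0$ be the common value of $p_\pm$ on its boundary. For small $a\ge\epsilon$, let $P=A_0\cap\{x_1\ge R-a\}$ and $A=A_0\setminus P$. The area of $P$ is $O(a^{3/2})$.

The positive points that are robustly correct for $A_0$ but not for $A$ form the set
$$U_+=\{x:(x_1+\epsilon,|x_2|+\epsilon)\in P\}.$$
The negative points that are robustly correct for $A$ but not for $A_0$ include
$$U_-=\{x:(x_1-\epsilon,(|x_2|-\epsilon)_+)\in P\}.$$
The area of $U_+$ is at most that of $P$, while the area of $U_-$ exceeds that of $P$ by $2\epsilon a$. Both sets lie within $O(a)$ of the circle, where $p_\pm=p_0+O(a)$. Hence
$$G'\ge\frac12\int_{U_-}p_--\frac12\int_{U_+}p_+\ge p_0\epsilon a-Ca^{5/2}.$$
Taking $a$ to be a small multiple of $\epsilon^{2/3}$ gives $G'\ge c'\epsilon^{5/3}$.

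Suppose some classifier has both excess risks at most $c\epsilon^{5/3}$. Inequality (1), whose proof does not use this proposition, then gives $G'\le(c+Cc^{2/5})\epsilon^{5/3}+C\epsilon^2$. This is a contradiction when $c$ and $\epsilon$ are small.

**Part 2.** Consider the priors for which $h=(w^2-x^2)/4$ with $\alpha\epsilon^{1/3}\le w\le2\alpha\epsilon^{1/3}$, where $\alpha$ is a small constant. They form an interval of length of order $\alpha^2\epsilon^{2/3}$, and they satisfy $R^{adv}(\emptyset)=R^{nat}(A_0)+O(w^3)$.

If $A$ has a boundary point in $[-1,1]$, every input at distance less than $\epsilon$ from it can be given either label. Then $R^{adv}(A)\ge R^{nat}(A)+c'\epsilon$, so $\mathcal E^{adv}(A)\ge(c'-C\alpha^3)\epsilon$. Otherwise $A$ predicts one label on all of $[-1,1]$, and $\mathcal E^{nat}(A)\ge c'w^3$. Fixing $\alpha$ small proves the claim. ∎

## B. Proof of Proposition 3

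We use a special case of the quantitative Sard theorem (Yomdin, 1983). Let $g$ be smooth on the unit ball of $\mathbb R^d$, with derivatives of order $2d$ bounded by $1$, and let $0<\delta\le1$. Then $g(\{|\nabla g|\le\delta\})$ can be covered by $C_d\delta^{-1/2}$ intervals of length $\delta$.

Let $h_0=\log(p_+/p_-)$ and $R\in\{2,4,8,\dots\}$. For a fixed large $m_0$, the theorem applies to $g(x)=R^{-m_0}h_0(Rx)$. It shows that the set
$$\{\theta:\ |h_0(x)-\theta|+|\nabla h_0(x)|\le\delta\text{ for some }|x|\le R\}$$
has measure at most $CR^{m_0}\delta^{1/2}$. With $\delta=R^{-2m_0-2}$ these measures are summable, so almost every $\theta$ lies in only finitely many of the sets.

By Sard's theorem, almost every $\theta$ is also a regular value of $h_0$, which gives a positive lower bound on each compact set. Since $h=h_0-\theta$ with $\theta=\log(\pi_-/\pi_+)$, the claim follows. ∎

## C. Proof of Theorem 4

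A fixed attack gives a lower bound on the adversarial risk of every classifier (Bhagoji et al., 2019; Dan et al., 2020). We use this principle in the following form.

**Lemma 8.** *Let $\mathcal T_\pm$ be Borel maps with $\mathcal T_\pm(x)-x\in\Delta$ that push $p_\pm$ forward to densities $q_\pm$. Let $R^q$ be the natural risk under $q_\pm$, and put*
$$e=|q_+-p_+|+|q_--p_-|,\qquad D=R^{adv}(A_0)-R^q(A_0).$$
*Then for every $A$,*
$$R^{adv}(A_0)-R^{adv}(A)+\mathcal E^{nat}(A)\le D+\int_{A\triangle A_0}e.$$

*Proof.* Combine $R^{adv}(A)\ge R^q(A)$ with $R^q(A)-R^q(A_0)\ge\mathcal E^{nat}(A)-\int_{A\triangle A_0}e$. ∎

We will move the two classes in opposite directions along a vector field $z$. The term $D$ is small when $z$ nearly maximizes $z\cdot\nabla h$, and $e$ is small when $\operatorname{div}z$ is small. This is an approximate form of the source condition in convex regularization (Burger and Osher, 2004).

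### C.1. A local construction

In this subsection, $B_s$ is the ball of radius $s$ about the origin of $\mathbb R^n$. The first lemma is a matrix analogue of estimates for roots of smooth functions (Ghisi and Gobbino, 2013).

**Lemma 9.** *Let $b$ be a field of real symmetric $n\times n$ matrices on $B_4$, with derivatives of order at most $\nu$ bounded by $1$. For $0<\lambda\le1$,*
$$\int_{B_4}|\nabla(b+i\lambda)^{-1}|\le C_{n,\nu}\lambda^{-1-1/\nu}.$$

*Proof.* Restrict to a line parallel to a coordinate axis, and split it into $O(\lambda^{-1/\nu})$ intervals of length at most $\lambda^{1/\nu}$. On each interval, a symmetric Taylor polynomial $P$ of degree $\nu-1$ satisfies $|b-P|\lesssim\lambda$ and $|b'-P'|\lesssim\lambda^{1-1/\nu}$.

Both $U=(b+i\lambda)^{-1}$ and $V=(P+i\lambda)^{-1}$ have norm $O(1/\lambda)$, and
$$U=(I+U(P-b))V=V(I+(P-b)U).$$
Therefore
$$|U'|=|Ub'U|\lesssim|Vb'V|\lesssim|V'|+\lambda^{-1-1/\nu}.$$
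The real and imaginary parts of the entries of $V$ are rational functions of bounded degree, bounded by $1/\lambda$. Their total variation is thus $O(1/\lambda)$, so each interval contributes $O(1/\lambda)$ to $\int|U'|$. Sum over the intervals and integrate over the lines. ∎

**Lemma 10.** *There are $\kappa$ and $C$, depending only on $n$, with the following property. Let $F$ be smooth on $B_4$, with derivatives of orders $2,\dots,\kappa$ bounded by $1$, and put $N=(\nabla F,1)$. Let $K$ be a compact convex subset of the unit ball of $\mathbb R^{n+1}$. For every $0<t\le1$ there is a smooth $z:B_1\to K$ with*
$$\int_{B_1}(\sigma_K(N)-z\cdot N)\le Ct^2,\qquad \int_{B_1}(\operatorname{div}z')^2\le\frac Ct,\qquad|\nabla z|\le\frac Ct,$$
*where $z'$ denotes the first $n$ coordinates of $z$.*

*Proof.* We average a nearly optimal field over ellipsoids that are long in the directions where $F$ has small curvature. We may assume that $t$ is small.

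**Step 1: a nearly optimal field.** Let $\varphi$ be a smooth radial probability density supported in $B_1$. Let $\tilde\sigma$ be a mollification of $\sigma_K$ at scale $t^2$, and put $\zeta=\nabla\tilde\sigma(N)$. Then
$$\zeta\in K,\qquad\sigma_K(N)-\zeta\cdot N\le2t^2,\qquad\nabla\zeta'=Mb,\tag{4}$$
where $b=\nabla^2F$ and $M$ is the upper left $n\times n$ block of $\nabla^2\tilde\sigma(N)$. By convexity, $0\preceq M\preceq Ct^{-2}I$.

For dyadic $\lambda\le1$, define the commuting matrices
$$Q_\lambda=\lambda^2(b^2+\lambda^2)^{-1},\qquad J_\lambda=\lambda b(b^2+\lambda^2)^{-1}=\lambda\operatorname{Re}(b+i\lambda)^{-1}.$$
With $\gamma=1/(\kappa-2)$, Lemma 9 gives
$$\|J_\lambda\|_{W^{1,1}(B_4)}\lesssim\lambda^{-\gamma}.\tag{5}$$
Fix a nonnegative $\chi\in C_c^\infty(B_3)$ equal to $1$ on $B_2$. The function $\operatorname{tr}(MbJ_\lambda)=\operatorname{tr}(\nabla\zeta'J_\lambda)$ is nonnegative. Integrating it by parts against $\chi$ gives
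$$\int_{B_2}\operatorname{tr}(MbJ_\lambda)\lesssim\lambda^{-\gamma}.\tag{6}$$

**Step 2: averaging.** Let $\lambda_0$ be a dyadic number comparable to $t^\alpha$, and put
$$T=\Big(\sum_{\lambda_0\le\lambda\le1}\lambda^{-1/2}Q_\lambda\Big)^{1/2},\qquad\Psi_y(x)=x+tT(x)y.$$
Note that $T^2\succeq Q_1\succeq I/2$.

Below, $\Theta$ denotes a bound of the form $C\lambda_0^{-m}$ with an absolute exponent $m$. Such a bound holds for $T$, for $Q_\lambda$ with $\lambda\ge\lambda_0$, and for their first two derivatives. We choose $\alpha\in(0,1)$ so small that each of the finitely many $\Theta$ below is $O(t^{-1/2})$. We then choose $\kappa$ so large that $\gamma\le\alpha/8$.

Define
$$\mathcal Ag(x)=\int g(\Psi_y(x))\varphi(y)\,dy,\qquad z=\mathcal A\zeta.$$
Then $z\in K$. For $|y|\le1$, the map $\Psi_y$ is $C^1$-close to the identity, so $\|\mathcal Ag\|_{L^1(B_1)}\le2\|g\|_{L^1(B_2)}$.

For fixed $x$ and any vector field $\omega(y)$, integration by parts in $y$ gives
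$$\Big|\int\nabla\zeta_i(\Psi_y(x))\cdot\omega(y)\,\varphi(y)\,dy\Big|\lesssim t^{-1}\|T(x)^{-1}\omega\|_{C^1(B_1)}.\tag{7}$$
Apply this to the two terms of $\partial_j\Psi_y=e_j+t(\partial_jT)y$. We obtain
$$|\nabla z|\lesssim1/t,\qquad\operatorname{div}z'=\mathcal A[\operatorname{tr}\nabla\zeta']+O(\Theta).\tag{8}$$

**Step 3: the divergence.** Decompose
$$I=(I-Q_1)+\sum_{\lambda_0<\lambda\le1}(Q_\lambda-Q_{\lambda/2})+Q_{\lambda_0}.$$
Assign the scales $1$, $\lambda$ and $\lambda_0$ to these three kinds of pieces. For a piece $P$, write $d_P=\mathcal A[\operatorname{tr}(\nabla\zeta'P)]$.

A piece of scale $\lambda$ satisfies $0\preceq P\preceq Q_\lambda$. Since $T^2\succeq\lambda^{-1/2}Q_\lambda$ and these matrices commute, $|T^{-1}P|\lesssim\lambda^{1/4}$. Taking $\omega(y)=P(\Psi_y(x))e_i$ in (7) gives
$$\|d_P\|_\infty\lesssim\lambda^{1/4}/t+\Theta\lesssim\lambda^{1/4}/t.$$

We next bound $d_P$ in $L^1$. At an eigenvalue $\beta$ of $b$,
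$$|\beta|(Q_\lambda-Q_{\lambda/2})=\frac{3\lambda^2|\beta|^3}{4(\beta^2+\lambda^2)(\beta^2+\lambda^2/4)}\le\beta J_\lambda,\qquad|\beta|(1-Q_1)\le\beta J_1.$$
Since $M\succeq0$, the first two kinds of pieces satisfy $|\operatorname{tr}(MbP)|\le\operatorname{tr}(MbJ_\lambda)$. By (6), $\|d_P\|_1\lesssim\lambda^{-\gamma}$.

For $P=Q_{\lambda_0}$, continue the dyadic decomposition down to a scale $\lambda_1\asymp t^2$. The remainder satisfies $|\operatorname{tr}(MbQ_{\lambda_1})|\lesssim t^{-2}\lambda_1\lesssim1$. Hence $\|d_P\|_1\lesssim t^{-2\gamma}$.

Now use (8) and $\|d_P\|_2^2\le\|d_P\|_1\|d_P\|_\infty$:
$$\|\operatorname{div}z'\|_{L^2(B_1)}\lesssim\Theta+t^{-1/2}\Big(\sum_{\lambda\le1}\lambda^{1/8-\gamma/2}+\lambda_0^{1/8}t^{-\gamma}\Big)\lesssim t^{-1/2}.$$

**Step 4: near optimality.** Write $\zeta_y=\zeta\circ\Psi_y$ and $N_y=N\circ\Psi_y$. By (4), we have $\sigma_K(N)\le\zeta\cdot N+2t^2$ and $\zeta\cdot N_y\le\zeta_y\cdot N_y+2t^2$. Therefore
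$$0\le\sigma_K(N)-\zeta_y\cdot N\le(\zeta_y-\zeta)\cdot(N_y-N)+4t^2.$$
Put $W_y=\chi\,(\nabla F\circ\Psi_y-\nabla F)/t$. Then $\|W_y\|_{C^2}\le\Theta$ and $\|W_y-\chi bTy\|_{C^1}\le t\Theta$. Changing variables by $\Psi_y$ and expanding in $t$ gives
$$\begin{aligned}\int(\zeta_y'-\zeta')\cdot W_y&=\int\zeta'\cdot\big((W_y\circ\Psi_y^{-1})\det\nabla\Psi_y^{-1}-W_y\big)\\&=-t\sum_{i\le n}\int\zeta_i\operatorname{div}\big(\chi\,(bTy)_i\,Ty\big)+O(t^2\Theta).\end{aligned}$$
No derivative of $\zeta$ is used in this expansion. The $\varphi$-average of $(bTy)(Ty)^T$ is a constant multiple of
$$bT^2=\sum_{\lambda_0\le\lambda\le1}\lambda^{1/2}J_\lambda,$$
which is bounded in $W^{1,1}(B_4)$ by (5). Thus
$$\int\chi\,(\sigma_K(N)-z\cdot N)\lesssim t^2+t^3\Theta\lesssim t^2.\qquad∎$$

For $n=0$ the lemma is trivial, with $z$ an exact maximizer.

### C.2. Proof of Equations (1) and (2)

We may assume that $r$ is small, since otherwise it suffices to enlarge $C$. Put $K=\Delta/r$ and fix $t\in[\sqrt r,1]$. The symbol $\Lambda$ denotes a function $C(1+|x|)^m$, where $C$ and $m$ depend only on the distribution and may change from line to line.

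**Charts.** Cover $\mathbb R^d$ by balls $U_j=B(x_j,\ell_j)$ of bounded overlap, where $\ell_j=c_0(1+|x_j|)^{-m_0}$ with $c_0$ small and $m_0$ large. Take a subordinate partition of unity $\chi_j$ with $|\nabla\chi_j|\le\Lambda$, and write $\Lambda_j=\Lambda(x_j)$. Then $\rho\asymp\rho(x_j)$ on $U_j$, and rapid decay gives
$$\sum_j\Lambda_j\rho(x_j)^{1/2}<\infty.\tag{9}$$
Each ball is of one of two types.

- *Far:* $|h|\ge1/\Lambda_j$ on $U_j$.
- *Near:* in rotated coordinates $(x',x_d)$, there is a function $F_j$ on $B(x_j',4\ell_j)$ such that $h=0$ and $\partial_dh>0$ on the graph $x_d=-F_j(x')$. Moreover, $|x_d+F_j(x')|\le\Lambda_j|h(x)|$ on $U_j$, and $F_j(x_j'+\ell_j\,\cdot)/\ell_j$ satisfies the hypothesis of Lemma 10.

To see this, let $L_j\ge1$ be a polynomial bound for the derivatives of $h$ of orders $1,\dots,\kappa$ on $B(x_j,1)$. Let $\theta_j\le1$ be the lower bound of Definition 2 at $x_j$. If $|h(x_j)|\ge2L_j\ell_j$, the ball is far. Otherwise $|\nabla h(x_j)|\ge\theta_j/2$, and after a rotation $\partial_dh\ge\theta_j/4$ on $B(x_j,\theta_j/(4L_j))$. We can make $\ell_j$ smaller than any fixed power of $\theta_j/(2L_j)$, so the implicit function theorem shows that the ball is near.

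On a far ball, put $z_j=0$ and $s_j=0$. On a near ball, let $z_j(x')$ be the rescaled field from Lemma 10, and put $s_j(x')=\sigma_K(N_j)-z_j\cdot N_j$ with $N_j=(\nabla F_j,1)$. Integrating over $B(x_j',\ell_j)$, we have
$$\int s_j\,dx'\le\Lambda_jt^2,\qquad\int(\operatorname{div}z_j)^2dx'\le\Lambda_j/t,\qquad|\nabla z_j|\le\Lambda_j/t.$$
On the graph, $\nabla h=(\partial_dh)N_j$. Hence for both types of ball,
$$\sigma_K(\nabla h)-z_j\cdot\nabla h\le\Lambda_j(s_j+|h|)\quad\text{on }U_j.\tag{10}$$

**The attack.** Let $R=r^{-\beta}$, with $\beta>0$ so small that every $\Lambda$ used below is $O(r^{-1/4})$ on $|x|\le R+2$. The $\rho$-mass of $\{|x|>R-1\}$ is $O(r^2)$. Define
$$z=\sum_{|x_j|\le R}\chi_jz_j\in K.$$
Since $r|\nabla z|\le\Lambda\sqrt r$, the maps $x\mapsto x\pm rz(x)$ are diffeomorphisms. Let $\mathcal T_\pm$ be their inverses. Then
$$q_\pm(x)=p_\pm(x\pm rz(x))\det(I\pm r\nabla z(x)).$$
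Because $r^2|\nabla z|^2\le\Lambda r$, we obtain
$$q_\pm\le2p_\pm,\qquad e\le Cr\rho\Big(\Lambda+\sum_j\chi_j|\operatorname{div}z_j|\Big).\tag{11}$$

**The term $D$.** A positive input that is moved to $x$ contributes to $D$ only if $h(x)>0$ and $h(x+rz(x)-rv)\le0$ for some $v\in K$. The negative class is symmetric. In both cases Taylor's formula gives
$$|h(x)|\le r(\sigma_K(\nabla h)-z\cdot\nabla h)(x)+\Lambda r^2.$$
Suppose $|x|\le R-1$. Using (10) and absorbing the term $r\Lambda_j|h|$, we find
$$|h(x)|\le\Lambda_j(rs_j(x')+r^2)$$
for some $j$ with $x\in U_j$. This is impossible in a far ball. In a near ball it defines a set of volume at most $\Lambda_j(rt^2+r^2)$. By (9) and $t^2\ge r$,
$$D\le Crt^2.\tag{12}$$

**The term $e$.** Fix a classifier $A$. For a near ball, let $u_j(x')$ be the length of the section of $(A\triangle A_0)\cap U_j$ above $x'$. Since $|f|\ge c\rho\min(|h|,1)$,
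$$\rho(x_j)\int u_j^2\,dx'\le\Lambda_j\mathcal E^{nat}(A).$$
The Cauchy–Schwarz inequality now gives
$$\int_{(A\triangle A_0)\cap U_j}\rho\,(\Lambda+|\operatorname{div}z_j|)\le\Lambda_j\big(\rho(x_j)\,\mathcal E^{nat}(A)/t\big)^{1/2}.$$
For a far ball, the left side is at most $\Lambda_j\min(\rho(x_j),\mathcal E^{nat}(A))$, so the same bound holds. By (9) and (11),
$$\int_{A\triangle A_0}e\le Cr\sqrt{\mathcal E^{nat}(A)/t}.\tag{13}$$

Insert (12) and (13) into Lemma 8 with $t=\max(\mathcal E^{nat}(A)^{1/5},\sqrt r)$. This proves (1).

If $A$ minimizes $R^{adv}$, the left side of (1) equals $G'+\mathcal E^{nat}(A)$. By Young's inequality, the right side is at most $\frac12\mathcal E^{nat}(A)+C'r^{5/3}$. This proves (2). ∎

## D. Proof of Corollary 5

We may assume that $r$ is small and $\bar r\le1$. Attack $u$ as in Appendix C with $t=r^{1/3}$. Lift each perturbation to $\Delta$ by choosing the point of least norm in its fiber. The Bayes classifier depends only on $u$, so $D$ is unchanged and $D\le Cr^{5/3}$.

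Let $\phi$ be the density of $w$. The attacked densities are $q_\pm(u)\phi(w-a_\pm(u))$, where $|a_\pm|\le\bar r$. The total change in density is therefore at most
$$e(u)\phi(w)+\rho(u)\phi(w)Z(u,w),\qquad Z=4\sum_\pm\left|\exp\left(a_\pm\cdot w-|a_\pm|^2/2\right)-1\right|.$$

Apply (13) for each fixed $w$ and use Jensen's inequality. The integral of the first term over $A\triangle A_0$ is at most
$$Cr^{5/6}\mathcal E^{nat}(A)^{1/2}\le\tfrac14\mathcal E^{nat}(A)+C'r^{5/3}.$$

For the second term, put $H=\min(|h|,1)$. The charts of Appendix C give $\int_{\{H\le s\}}\rho\le Cs$ for all $s>0$. Also $\mathbb E_wZ^3\le C\bar r^3$ for every $u$. Since $|f|\gtrsim\rho H$, the integral of the second term over $A\triangle A_0$ is at most $\frac14\mathcal E^{nat}(A)$ plus
$$\int\rho\,\mathbb E_w(Z-cH)_+\le C\int\rho\min(\bar r,\bar r^3/H^2)\le C'\bar r^2.$$
Lemma 8, applied to an optimal adversarial classifier, completes the proof. ∎

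## E. Proof of Theorem 6

All constants in this appendix are absolute. Unless stated otherwise, expectations are over $X\sim\rho$. We can write $X=X_0+\xi$, with $\xi$ standard Gaussian and independent of $X_0$. For a smooth square-integrable map $F$ into a Euclidean space, put
$$\|F\|_s^2=\sum_{j=1}^s\mathbb E|\nabla^jF|^2.$$

### E.1. Two dimension-free lemmas

The first lemma adapts Kane's (2011, 2012) anticoncentration method from polynomials to smooth maps. It uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma 11.** *For all $a,\lambda>0$,*
$$\mathbb P(|F|\le a,\ |\nabla F|\ge\lambda)\lesssim\frac a\lambda\min(\lambda^{-1/6},\lambda^{-1})(1+\|F\|_8).$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. Put
$$X_\theta=X_0+\xi\cos\theta+\xi'\sin\theta,\qquad\psi(\theta)=F(X_\theta).$$
For each $\theta$, the point $X_\theta$ has law $\rho$, and its velocity is an independent standard Gaussian. By the Paley–Zygmund inequality, $|\psi'(\theta)|\ge|\nabla F(X_\theta)|/2$ with conditional probability at least $3/16$. It therefore suffices to bound the expected length of
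$$S=\{\theta\in[0,1]:|\psi(\theta)|\le a,\ |\psi'(\theta)|\ge\lambda/2\}.$$

Let $B=\max_{1\le j\le7}\sup_{[0,1]}|\psi^{(j)}|$. The set $S$ is empty unless $B\ge\lambda/2$. In that case, split $[0,1]$ into $O((B/\lambda)^{1/6})$ intervals, on each of which $\psi'$ is within $\lambda/100$ of a polynomial $P$ of degree at most $5$.

The values of $P$ span a space of dimension at most $6$. Take an orthonormal basis of this space. At each point of $S$ in the interval, some signed basis vector $v$ satisfies $v\cdot P>\lambda/6$. Each set $\{v\cdot P>\lambda/6\}$ consists of $O(1)$ intervals, on which $v\cdot\psi$ increases with slope at least $\lambda/7$. Each such interval meets $S$ in length at most $14a/\lambda$. Hence
$$\operatorname{length}(S)\lesssim\frac a\lambda\min\big((B/\lambda)^{1/6},B/\lambda\big).$$

It remains to show that $\mathbb EB\lesssim\|F\|_8$. The one-dimensional Sobolev inequality and stationarity give
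$$\mathbb EB^2\lesssim\sum_{j=1}^8\mathbb E|\psi^{(j)}(0)|^2.$$
Condition on $X_0$, and let $c_n$ be the squared $L^2$ norm of the degree-$n$ Hermite component of $F(X_0+\cdot)$. Then $\mathbb E[\psi(0)\cdot\psi(\theta)]=\sum_nc_n\cos^n\theta$. The function $\cos^n\theta$ is the characteristic function of a sum $S_n$ of $n$ random signs, so
$$\mathbb E|\psi^{(j)}(0)|^2=\sum_nc_n\mathbb ES_n^{2j}\lesssim\sum_nc_nn^j\lesssim\sum_{i=1}^j\mathbb E|\nabla^iF|^2.$$
The last step uses $\mathbb E|\nabla^iF|^2=\sum_nc_n\,n(n-1)\cdots(n-i+1)$. These identities hold for polynomials and extend by density. Averaging over $X_0$ finishes the proof. ∎

**Lemma 12.** *Let $g$ be a smooth square-integrable real function with $\|g\|_{10}<\infty$, and let $0<r\le1$. There is a smooth $z:\mathbb R^d\to[-1,1]$ with*
$$\mathbb E(|g|-zg)+r\,\mathbb E|\nabla z|^2\lesssim r^{2/3}(1+\|g\|_{10}^2).$$

*Proof.* We smooth the sign of $g$ at a variable length scale $1/m$, similar in spirit to the critical radius of Shen (1995). Define
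$$m_j=(|\nabla^jg|/r)^{1/(j+2)}\quad(j=1,2,3),\qquad m_4=r^{-1/6},\qquad m=\Big(\sum_{j=1}^4m_j^{120}\Big)^{1/120}.$$
The function $m$ is smooth, and $|\nabla^jg|\le rm^{j+2}$ for $j=1,2,3$. Differentiating $m^{120}$ gives
$$\frac{|\nabla m|}m\lesssim\sum_{j=1}^3\frac{|\nabla^{j+1}g|}{rm^{j+2}}\lesssim m+r^{-1/6}|\nabla^4g|.$$

Let $Z$ be a smooth, odd, nondecreasing function that equals the sign outside $[-1,1]$. Put $z=Z(g/(rm^2))$ and $\Omega=\{|g|\le rm^2\}$. Then
$$|g|-zg+r|\nabla z|^2\lesssim rm^2\mathbf 1_\Omega+r^{2/3}|\nabla^4g|^2.$$
It suffices to prove that $\mathbb E[m^2\mathbf 1_\Omega]\lesssim r^{-1/3}(1+\|g\|_{10})$.

Where $m_4$ is the largest of the four terms, $m^2\lesssim r^{-1/3}$. Consider next the part of $\Omega$ where $m_j$ is the largest for some $j\le3$, and where $\lambda\le|\nabla^jg|<2\lambda$ with $\lambda\in2^{\mathbb Z}$. There,
$$m\lesssim(\lambda/r)^{1/(j+2)},\qquad|\nabla^{j-1}g|\le rm^{j+1}\lesssim\lambda\,(r/\lambda)^{1/(j+2)}.$$
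By Lemma 11 with $F=\nabla^{j-1}g$, this part contributes at most
$$C(\lambda/r)^{1/(j+2)}\min(\lambda^{-1/6},\lambda^{-1})(1+\|g\|_{10}).$$
Since $\frac16<\frac1{j+2}\le\frac13$, the sum over $\lambda$ converges and has the required bound. ∎

### E.2. Construction of the attack

Replace $x$ by $Lx$. The classes still contain an independent standard Gaussian summand, condition (3) now holds with $L=1$, and the radius becomes $Lr$. We may therefore assume $L=1$. We may also assume $r\le1$.

**The field.** Choose a sum of segments $\sum_i[-a_i,a_i]\subseteq\Delta$ such that
$$\sigma_\Delta(u)\le\sum_i|a_i\cdot u|+r^2|u|\quad\text{for all }u.$$
We use the little Grothendieck theorem (Pisier, 2012, Section 5). It states that if $|\sum_ic_ia_i|\le r$ whenever $\max_i|c_i|\le1$, then some probability vector $\omega$ satisfies $|\sum_ic_ia_i|^2\le\frac\pi2r^2\sum_i\omega_ic_i^2$ for all real $c$. Mixing $\omega$ with the uniform vector, we obtain positive weights with
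$$\Big|\sum_ic_ia_i\Big|^2\le2r^2\sum_i\omega_ic_i^2,\qquad\sum_i\frac{(a_i\cdot u)^2}{\omega_i}\le2r^2|u|^2.\tag{14}$$
The second inequality follows from the first by taking $c_i=a_i\cdot u/\omega_i$.

Put $g_i=a_i\cdot\nabla\eta/(r\omega_i)$. By (14) and (3), $\sum_i\omega_i\|g_i\|_{10}^2\lesssim1$. Let $z_i$ be the function that Lemma 12 gives for $g_i$, and define
$$z=\sum_iz_ia_i\in\Delta,\qquad s=\sigma_\Delta(\nabla\eta)-z\cdot\nabla\eta\ge0.$$
By the choice of the segments and by (14),
$$s\le r\sum_i\omega_i(|g_i|-z_ig_i)+r^2|\nabla\eta|,\qquad|\nabla z|^2\le2r^2\sum_i\omega_i|\nabla z_i|^2.$$
Lemma 12 therefore yields
$$\mathbb Es+\mathbb E|\nabla z|^2\lesssim r^{5/3}.\tag{15}$$

**The flow.** The field $z$ is smooth and bounded, so it has a global flow $\Phi_t$. Since $\Delta$ is convex and symmetric, $\Phi_t(x)-x\in\Delta$ for $|t|\le1$. We attack with $\mathcal T_\pm=\Phi_{\mp1}$.

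Let $p$ be either class density, and let $p_t$ be its image under $\Phi_t$. The operators
$$U_t\psi=(\psi\circ\Phi_{-t})(\det\nabla\Phi_{-t})^{1/2}$$
are isometries of $L^2(dx)$. Moreover,
$$\sqrt{p_t}=U_t\sqrt p,\qquad\partial_t\sqrt{p_t}=-U_t\frac{\operatorname{div}(pz)}{2\sqrt p}.$$
Under $p$, the function $\operatorname{div}(pz)/p$ is the conditional expectation of $\operatorname{div}z(X)-z(X)\cdot\xi$ given $X$. Conditionally on $X_0$, the Gaussian divergence inequality (Nualart, 2006, Section 1.3) states that
$$\mathbb E(\operatorname{div}z-z\cdot\xi)^2\le\mathbb E|z|^2+\mathbb E|\nabla z|^2.$$
Using $p\le2\rho$ and (15), we conclude that
$$\int(\sqrt{p_t}-\sqrt p)^2\lesssim r^{5/3},\qquad|t|\le1.\tag{16}$$

### E.3. Integration over the prior

The attack does not depend on the prior. Write $\theta=\pi_-$, so that $A_0=\{\eta>\theta\}$ and $f=2\rho(\eta-\theta)$. Apply Lemma 8 to an optimal adversarial classifier, and use $e\le|f|/2+(e-|f|/2)_+$. This gives
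$$G'+\tfrac12G\le D+\int(e-\rho|\eta-\theta|)_+\,dx.\tag{17}$$

For the last term, put $v=\sum_\pm|\sqrt{q_\pm}-\sqrt{p_\pm}|$. Then $e\le v(v+3\sqrt\rho)$. Considering the cases $v\le\sqrt\rho$ and $v>\sqrt\rho$ separately, we get
$$\int_0^1(e-\rho|\eta-\theta|)_+\,d\theta\le\min(e,e^2/\rho)\lesssim v^2.$$
By (16), the integral of this over $x$ is $O(r^{5/3})$.

For the term $D$, integrating the error indicators over $\theta$ gives
$$\int_0^1D\,d\theta\le\mathbb E_{p_+}\Big[\eta(\Phi_{-1}x)-\min_{x+\Delta}\eta\Big]+\mathbb E_{p_-}\Big[\max_{x+\Delta}\eta-\eta(\Phi_1x)\Big].$$
We bound the first expectation; the second is symmetric. Let
$$H(x)=\sup_{|\delta|\le1}(|\nabla\eta|^2+|\nabla^2\eta|)(x+\delta),$$
so that $\mathbb EH\le2$ by (3). Along $x_t=\Phi_{-t}x$, the derivative of $\eta$ is $s-\sigma_\Delta(\nabla\eta)$. Taylor's formula then gives
$$\eta(x_1)-\min_{x+\Delta}\eta\le\int_0^1s(x_t)\,dt+2r^2H(x)\le\int_0^1\min(s(x_t),1)\,dt+6r^2H(x).$$
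The second inequality uses $s\le\min(s,1)+s^2$ and $s\le2r|\nabla\eta|$.

Finally, $p_t\le2p+2(\sqrt{p_t}-\sqrt p)^2$. By (15) and (16), $\int\min(s,1)\,p_t\lesssim r^{5/3}$ for $|t|\le1$. Hence $\int_0^1D\,d\theta\lesssim r^{5/3}$, and integrating (17) proves the theorem. ∎

## F. Proof of Corollary 7

Apply the linear map $\Sigma^{-1/2}$. All covariances now dominate $I$, so each class has an independent standard Gaussian summand. The attack set becomes a zonoid of radius $r_\Sigma$. It remains to verify (3) with $L=C\sqrt{\log k}$.

Write $\rho=\sum_a\rho_a$ with $\rho_a=\omega_a\phi_a$, where the $\phi_a$ are Gaussian densities and the positive weights $\omega_a$ sum to one. Put
$$w_a=\rho_a/\rho,\qquad\ell_{ab}=\log(\rho_a/\rho_b),\qquad\Gamma_{ab}=1+|\nabla\ell_{ab}|+|\nabla^2\ell_{ab}|.$$

**Pairs of components.** We claim that
$$\int\sqrt{\phi_a\phi_b}\,\exp(\Gamma_{ab}^2/200)\le C.\tag{18}$$
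Write $\sqrt{\phi_a\phi_b}=\alpha\phi$, where $\phi$ is the density of $\mathcal N(m,S)$ and $S=2(\Sigma_a^{-1}+\Sigma_b^{-1})^{-1}\succeq I$. In the coordinates $x=m+S^{1/2}y$,
$$\tfrac12\log(\phi_a/\phi_b)=c_0+u\cdot y-\tfrac12y^TQy,\qquad-I\prec Q\prec I.$$
Multiplying the identities $\int\phi_a=1$ and $\int\phi_b=1$ gives
$$\alpha^{-2}=\det(I-Q^2)^{-1/2}\exp\big(u^T(I-Q^2)^{-1}u\big)\ge\exp\big(|Q|^2/2+|u|^2\big).$$
Since $S^{-1/2}$ is a contraction,
$$\Gamma_{ab}^2\le4+16(|u|^2+|Qy|^2+|Q|^2).$$
For standard Gaussian $y$, we have $\mathbb E\exp(0.08|Qy|^2)\le\exp(0.16|Q|^2)$. The left side of (18) is thus at most $C\alpha\exp(0.24|Q|^2+0.08|u|^2)\le C$.

**Derivatives of $\eta$.** Fix a point $x$ and a component $b$. For any $x'$,
$$\eta(x')=\frac{\sum_{a\text{ positive}}w_a(x)\exp(\ell_{ab}(x')-\ell_{ab}(x))}{\sum_aw_a(x)\exp(\ell_{ab}(x')-\ell_{ab}(x))}.$$
At $x'=x$ the denominator equals $1$. Since $\ell_{ab}$ is quadratic, the $i$-th derivative of either sum at $x$ has norm at most $C_i\sum_aw_a\Gamma_{ab}^i$. The Hilbert–Schmidt norm is multiplicative on tensor products, so the quotient rule and Hölder's inequality give
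$$|\nabla^j\eta|^2\le C_j\sum_aw_a\Gamma_{ab}^{2j},$$
with $C_j$ independent of $d$ and $k$.

For $|\delta|\le1$, we have $\Gamma_{ab}(x+\delta)\le2\Gamma_{ab}(x)$ and
$$w_a(x+\delta)\le\exp(\ell_{ab}(x+\delta)/2)\le\sqrt{\rho_a(x)/\rho_b(x)}\,\exp(\Gamma_{ab}(x)).$$
Let $L_0=20\sqrt{\log k}$. If $\Gamma>L_0$ and $j\le11$, then $\Gamma^{2j}\exp(\Gamma)\lesssim k^{-1}\exp(\Gamma^2/200)$. Splitting the sum according to whether $\Gamma_{ab}(x)\le L_0$, we obtain
$$\sup_{|\delta|\le1}|\nabla^j\eta(x+\delta)|^2\lesssim L_0^{2j}+\frac1k\sum_a\sqrt{\frac{\rho_a(x)}{\rho_b(x)}}\exp\big(\Gamma_{ab}(x)^2/200\big).$$
Multiply by $\rho_b(x)$, sum over $b$ and integrate. By (18) and $\sum_{a,b}\sqrt{\omega_a\omega_b}\le k$, the result is $O(L_0^{2j})$. This proves (3) with $L=C\sqrt{\log k}$, and Theorem 6 applies. ∎
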